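\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ERel}{E^{\mathrm{rel}}}
\newcommand{\DRel}{D^{\mathrm{rel}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{The Doubly Exponential Worst Case of A Posteriori\\
Error Control for the Binary Mumford-Shah Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berkels, Effland and Rumpf use a duality gap to bound the area that a numerical
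solution of the binary Mumford-Shah model misclassifies. This paper determines
how many degrees of freedom their estimator can require. We consider images that
are constant on each of $m\times m$ pixels, fixed phase intensities, and a
regularization length of a fixed number of pixels. For one such length and all
large even $m$, we construct a black and white image with a unique optimal
segmentation for which the estimator exceeds half of the image area unless the
gap is below $\exp(-\exp(cm^2))$. Piecewise affine elements then need
$\exp(\exp(cm^2))$ triangles, whatever the mesh. Conversely, for rational
intensities, gray values in a fixed finite set of rationals, and a unique optimal
segmentation, a uniform mesh with $\epsilon^{-\exp(Cm^2)}$ triangles carries a
primal-dual pair that certifies the error $\epsilon\le\frac12$. The lower bound
comes from a chain of tangencies, each of which squares a perturbation. The
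upper bound comes from a transcendence measure for the exponential function.
\end{abstract}

\section{Introduction}
The two-phase case of the segmentation model of Mumford and Shah \cite{MS},
popularized by Chan and Vese \cite{CV}, asks for a characteristic function
$\chi\in BV(\Omega,\{0,1\})$ minimizing
\begin{equation}\label{eq:E}
E[\chi]=\int_\Omega\theta_1\chi+\theta_2(1-\chi)\dd x+|\D\chi|(\Omega),
\qquad \theta_i=\tfrac1\nu(c_i-u_0)^2 .
\end{equation}
Here, $u_0$ is the image, $c_1\ne c_2$ are fixed intensities, and $\nu>0$ is a
regularization length. Chan, Esedoglu and Nikolova \cite{CEN} and Chambolle
\cite{Ch} obtained global minimizers by thresholding solutions of convex
problems. Bartels \cite{Ba} applied Repin's duality estimates \cite{Re} to total
variation minimization. Berkels, Effland and Rumpf \cite{BER} combined these
ideas into a guaranteed bound $\err_\chi$ for the misclassified area. Their
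computations refine the mesh at most to the image resolution and end with values
of $\err_\chi$ between $0.008$ and $0.66$ on the unit square. Gap estimators and
adaptive meshes were developed further by Bartels and Milicevic \cite{BM},
Bartels, Tovey and Wassmer \cite{BTW}, and Bartels and Kaltenbach \cite{BK}.
These works concern algebraic decay of the gap. They do not say how small the gap
has to be before the segmentation is certified.

That question is one of conditioning. Allard \cite{Al} studied the regularity and
curvature of minimizing interfaces, Van Dyke and Vixie \cite{VV} compared
explicit competing minimizers, and Chambolle, Duval, Peyr\'e and Poon \cite{CDPP}
investigated the stability of level lines. If gray values may be arbitrary real
numbers, near ties between distant segmentations can be produced by tuning. A
digital image, however, has a finite description, and a black and white image
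has one bit per pixel. We know of no earlier quantitative bound, from either
side, on how close such an image can come to a tie in the continuous model
\eqref{eq:E}.

Our aim is to settle this up to the constant in the upper exponent. We take
images that are constant on each of $m\times m$ pixels and $\nu=L/m$ with a fixed
integer $L$. For a suitable $L$, black and white images with a unique minimizer
can force the estimator to use $\exp(\exp(cm^2))$ piecewise affine elements
before it drops to $\frac12$ (Theorem \ref{thm:lower}). This holds for every
triangulation and every dual field, including the exact one. For every $L$,
rational intensities and a fixed finite set of rational gray values,
$\exp(\exp(Cm^2))$ elements suffice for any fixed tolerance, provided the
minimizer is unique (Theorem \ref{thm:upper}).

Several ingredients have precedents elsewhere. Etessami and Yannakakis \cite{EY}
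emphasized, for fixed point problems, that a doubly exponentially small residual
may be needed to locate a solution. Repeated squaring is the standard source of
such numbers (cf. \cite[Example 13]{JPT}), and a similar decay occurs in Hertzian
chains \cite{Cha}. Chang, Choi, Kwon, Park and Yap \cite{CCKPY} used
transcendence theory to separate lengths of paths made of circular arcs, and our
upper bound follows this idea. We also use error diffusion, due to Floyd and
Steinberg \cite{FS}.

We first recall the estimator and describe minimizers for pixel images (see
Section \ref{sec:setting}). We then build a long interface that crosses pixel
edges tangentially many times (see Section \ref{sec:curve}) and show that two
distant defects on it interact, but doubly exponentially weakly (see Section
\ref{sec:decay}). Four copies of the interface are arranged so that this
interaction decides the phase of most of the image (see Section \ref{sec:lower}).
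Finally, we prove the upper bound (see Section \ref{sec:upper}).

\section{The Error Estimator and Minimizers for Pixel Images}\label{sec:setting}
Let $\Omega=(0,1)^2$, and let $u_0,c_1,c_2$ take values in $[0,1]$. We write
$[v>\lambda]$ for superlevel sets, $P(A)=|\D\chi_A|(\Omega)$ for the perimeter,
and $c,C$ for generic positive constants. A pair $(v,q)$ is \emph{admissible} if
$v\in BV(\Omega)$, $q\in H(\dv,\Omega)$, $|q|\le1$, and $q$ has vanishing normal
trace. Following \cite{BER}, we set
\begin{gather*}
\ERel[v]=\int_\Omega v^2\theta_1+(1-v)^2\theta_2\dd x+|\D v|(\Omega),\qquad
\DRel[q]=\int_\Omega\frac{\frac14(\dv q)^2+\theta_2\dv q-\theta_1\theta_2}
{\theta_1+\theta_2}\dd x,\\
\err_u^2=\frac{2\nu}{(c_1-c_2)^2}\big(\ERel[v]+\DRel[q]\big),\qquad
\err_\chi=\inf_{0<\eta<\frac12}
\Big(\big|[\,|v-\tfrac12|\le\eta\,]\big|+\frac{\err_u^2}{\eta^2}\Big).
\end{gather*}
Furthermore, let
\[
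f_\lambda=2\lambda\theta_1-2(1-\lambda)\theta_2,\qquad
F_\lambda(A)=P(A)+\int_Af_\lambda\dd x,\qquad f=f_{1/2},\quad F=F_{1/2},
\]
so that $E[\chi_A]-F(A)$ is constant. We use the following facts from
\cite[Sections 2--5]{BER}, which only require $\theta_1+\theta_2$ to be bounded
away from zero. The minimizer $u$ of $\ERel$ has values in $[0,1]$, and
$[u>\lambda]$ minimizes $F_\lambda$ for $0<\lambda<1$. Truncation to $[0,1]$ does
not increase $\ERel$, and for $0\le v\le1$,
\begin{equation}\label{eq:coarea}
\ERel[v]=\int_\Omega\theta_2\dd x+\int_0^1F_\lambda([v>\lambda])\dd\lambda .
\end{equation}
A minimizer $p$ of $\DRel$ satisfies $\DRel[p]=-\ERel[u]$ and
$\dv p=2u(\theta_1+\theta_2)-2\theta_2$. Finally, $\|u-v\|_{L^2}\le\err_u$ and
$\|\chi_{[u>1/2]}-\chi_{[v>1/2]}\|_{L^1}\le\err_\chi$.

A \emph{pixel image} is constant on each square of the regular $m\times m$ grid.
We always take $\nu=L/m$ with an integer $L\le m$. The two theorems are stated on
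the unit square. Everywhere else we magnify by $1/\nu$, so that
\[
\nu=1,\qquad \Omega=(0,m\delta)^2,\qquad\text{and pixels have side }\delta=1/L .
\]
This multiplies energies by $\nu^{-1}$, and areas, $\err_u^2$ and $\err_\chi$ by
$\nu^{-2}$. Now $|f_\lambda|\le2$ and $|f_\lambda-f|\le4|\lambda-\frac12|$.

The first lemma allows us to modify an interface without checking for
collisions.

\begin{lemma}\label{lem:trunc}
There is an absolute constant $a_0>0$ such that
$F_\lambda([v\ge1])\le|\D v|(\Omega)+\int_\Omega f_\lambda v\dd x$ for all
$v\in BV(\Omega,\Z)$ with $|[v\notin\{0,1\}]|\le a_0$.
\end{lemma}
\begin{proof}
By the coarea formula, the right side minus the left side is a sum of terms
$P(B)\pm\int_Bf_\lambda$, where $B=[v\ge j]$ with $j\ge2$ or $B=[v\le j]$ with
$j\le-1$. The relative isoperimetric inequality gives
$P(B)\ge c|B|^{1/2}\ge2|B|$.
\end{proof}

\begin{lemma}[Structure of minimizers]\label{lem:structure}
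Let $A$ minimize $F_\lambda$ for a pixel image, $0<\lambda<1$.
\begin{enumerate}
\item[(a)] $\partial A\cap\Omega$ consists of finitely many disjoint $C^{1,1}$
curves of curvature at most $2$ and length at least $\pi/4$. Each is closed or
ends orthogonally on $\partial\Omega$. If $A$ lies to the left, the signed
curvature in an open pixel is $-f_\lambda$.
\item[(b)] These curves can be cut into at most $C(\delta)m^2$ pieces of length
at most $\delta$. Each piece lies in one closed pixel, is a segment on a grid
line or has constant curvature $-f_\lambda$, and has all its unit tangents in one
closed quadrant.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $A$ and $f_\lambda$ to the plane by repeated reflection. The extension
minimizes the energy under compactly supported changes. Hence, no such change
lowers the perimeter by more than twice the changed area. Planar sets with this
property have $C^1$ boundaries \cite[Theorems 26.3 and 28.1]{Ma}, and the first
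variation gives the curvature statements. By symmetry, the boundary meets
reflection axes orthogonally and avoids the corners of $\Omega$. Each curve joins
opposite sides or turns by at least $\pi/2$. This proves (a).

Comparison with the empty set gives $P(A)\le2|\Omega|$. Thus, we can cut the
curves into $Cm^2$ short parts such that each, after possibly exchanging the
axes, is a graph $y=g(x)$ within one pixel column and meets at most one
horizontal grid line, say $y=0$. Call a component of $[g\ne0]$ \emph{inner} if
its closure contains no end of the part. Over an inner component the graph is a
circular arc that meets $y=0$ transversally at both ends. Hence, another
component adjoins it on each side.

Suppose that $(x_0,x_1)$ and $(x_1,x_2)$ are both inner. Replace $g(x)$ by
$g(x_0+x_2-x)$ on $[x_0,x_2]$, adding and subtracting the indicators of the
enclosed regions to and from $\chi_A$. This preserves the length. It also
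preserves the bulk term, since $f_\lambda$ does not depend on $x$ in the column.
Lemma \ref{lem:trunc} then yields a minimizer with a corner at $(x_2,0)$,
contradicting (a). So each part consists of at most three arcs or segments.
Cutting these where necessary to confine the tangents to a quadrant proves (b).
\end{proof}

\section{An Interface with Many Tangential Crossings}\label{sec:curve}
In this and the next two sections, $c_1=1$, $c_2=0$ and $u_0\in\{0,1\}$. Thus,
$f=-1$ on white pixels, $f=1$ on black pixels, and $\theta_1+\theta_2=1$.
Constants are independent of $m$ and $\delta$ until $\delta$ is fixed at the end
of Section \ref{sec:lower}.

We identify the plane with $\mathbb C$. A list of headings
$(\vartheta_0,\vartheta_1,\dots)$ describes a $C^1$ path of arcs of radius $1$,
along which the direction changes monotonically from each $\vartheta_j$ to the
next. An arc is called \emph{black} if it turns left and \emph{white} if it turns
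right. If all headings have rational sine and cosine, the junctions of the arcs
differ by rational vectors. Along with the path $\Gamma$, we construct an
axis-parallel \emph{staircase}, with white to its right and black to its left,
such that every open arc lies in its own color. We also construct a slowly
turning \emph{center line} $\Sigma$.

\paragraph{The straight block.}
Let $\cot(\alpha/2)=99$, $\cot(\beta/2)=70$, and $H=1-\cos\alpha=2/9802$. Since
$99^2-2\cdot70^2=1$, we have $1-\cos\beta=2H$. The block has the headings
\[
(0,\ \alpha,\ -\beta,\ \alpha,\ 0).
\]
Its five junctions have the heights $0,H,0,-H,0$. The second arc has its top at
height $2H$, and the third has its bottom at height $-2H$. Over the four arcs,
the staircase has horizontal edges at the heights $0,3H,-3H,0$, joined by
vertical edges through the three inner junctions. The center line is the
horizontal axis. Where two blocks meet, $\Gamma$ passes from white to black
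tangentially to a horizontal edge. We call such a point a \emph{gate}.

\paragraph{The turns.}
A right turn is inserted at the top of the second arc of a block, and the rest of
the block is rotated by $-\pi/2$. For $M=1000$, a large integer $n$, and
$\omega=\pi/(2(n+M+1))$, consider the headings
\[
\vartheta_{2j}=-j\omega,\qquad\vartheta_{2j+1}=-(j+M+1)\omega,\qquad0\le j\le n .
\]
They lead from $0$ to $-\pi/2$ and satisfy
$\vartheta_j+\vartheta_{2n+1-j}=-\pi/2$. Perturb the intermediate headings
slightly, keeping this symmetry, so that their sines and cosines are rational.
The resulting path runs strictly to the right and downward, has $n$ black arcs,
and has length bounded independently of $n$. The staircase continues at height
$3H$ and then passes through the junctions alternately by vertical and horizontal
edges, until it reaches the offset $3H$ of the rotated block. It crosses $\Gamma$
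transversally at these junctions and nowhere else in the turn.

Let $\vartheta$ be the heading as a function of the arc length $\ell$. Let
$\phi$ decrease from $0$ to $-\pi/2$, dropping by $\pi/(2n)$ on the middle half
of each black arc according to a fixed smooth symmetric profile with at most
twice the average speed. For large $n$, we have $|\phi'|\le5/M$ and
$\vartheta-\phi=O(1/n)$. Set
\[
\gamma_0=2H+\int_0^\ell\sin(\vartheta-\phi)\dd\ell',\qquad
\Sigma=\Gamma-\gamma_0\,ie^{i\phi},\qquad\text{so that}\quad
\Sigma'=(\cos(\vartheta-\phi)+\gamma_0\phi')e^{i\phi}.
\]
Thus, $\Sigma$ has the normal $ie^{i\phi}$, and $\Gamma$ is its normal graph with
offset $\gamma_0=2H+O(1/n)$. By symmetry, $\gamma_0$ returns to $2H$. The edges
of the staircase point right or down, and $-\pi/2\le\phi\le0$. Hence, their
projection to $\Sigma$ is monotone, and the staircase is also a normal graph,
possibly with jumps. We fix a large $n$. A left turn is the mirror image of a
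right turn with the colors exchanged, inserted at the bottom of the third arc.

\paragraph{The closed curve.}
Let $m$ be large and even. We call a square of side $m\delta/2$ a \emph{tile}.
Fix a constant $\Lambda$ much larger than the size of the turns. In the middle of
the tile, take a simple, centrally symmetric, axis-parallel polygon $\Pi$ with
vertices on a lattice of spacing $\Lambda$. We choose it as a two-sided comb that
fits into a square of side $m\delta/10$ and has length at least $c(m\delta)^2$.

Starting at a pixel corner next to the midpoint of a side, follow half of $\Pi$
clockwise with blocks, inserting a turn near each vertex. On each side, choose
the number of blocks so that the line of the next side is reached up to a bounded
error. These errors do not accumulate. Stop at the end of a block near the point
opposite to the start. Then append the image of the path under the point
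reflection that exchanges its ends. This closes the curve exactly. Only finitely
many rational displacements occur, so there is an integer $L_0$, independent of
$m$, such that the staircase follows pixel edges whenever $L_0$ divides $L$. We
assume this from now on.

Let $s$ be the arc length, $\bt$ the tangent and $\be$ the outer normal of
$\Sigma$. The construction has the following properties.
\begin{enumerate}
\item[(P1)] The map $(s,t)\mapsto\Sigma(s)+t\be(s)$ gives coordinates on the
\emph{tube} $|t|\le3$, with Jacobian $J=1+k(s)t$ and $|k|\le1/100$.
\item[(P2)] The white part of the tube is $[t<b(s)]$, and $\Gamma$ is the graph
of $\gamma_0$. Here, $|b|,|\gamma_0|\le1/200$ and $|\gamma_0'/J|\le1/2$. We have
$\gamma_0>b$ on open black arcs and $\gamma_0<b$ on open white arcs. Every black
arc ends transversally on an edge.
\item[(P3)] For some $\mu\in(0,H)$, we have $\sign(k)(\gamma_0-b)\ge2\mu$
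wherever $k\neq0$.
\item[(P4)] There are at least $c(m\delta)^2$ gates. The \emph{cells} between
consecutive gates have bounded length. If $s=0$ is a gate, then $k=b=0$ and
$\gamma_0=\sign(s)(1-\sqrt{1-s^2})$ for $|s|<\ell_0:=\sin\alpha$.
\end{enumerate}
Property (P3) holds because $\Sigma$ turns right only in the middle of black arcs
and left only in the middle of white arcs.

\paragraph{Two defects.}
Choose two blocks without turns that divide the gates roughly in half. In the
$i$th of them, let $I_i$ be the $s$-interval of length $\delta$ that starts at
the first inner junction. Defect $i$ lowers $b$ from $3H$ to $0$ on $I_i$, which
blackens a short column of pixels. For $D\subset\{1,2\}$, we write $b_D$ for the
function with the defects in $D$, and $f_D=\sign(t-b_D(s))$. We abbreviate the
indices to $\emptyset,1,2,12$.

\section{Doubly Exponential Decay along the Interface}\label{sec:decay}
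We first minimize among graphs close to $\Gamma$. Let $\varphi$ be the $C^2$
function that equals $\sqrt{1+\xi^2}$ for $|\xi|\le1$ and is quadratic on both
remaining half lines. On the set $\mathcal K$ of periodic $H^1$ functions with
$|\gamma-\gamma_0|\le\mu$, define
\[
\F_D[\gamma]=\int J\varphi(\gamma'/J)+V_D(s,\gamma)\dd s,\qquad
V_D(s,t)=\int_0^tf_DJ\dd t',\qquad W_D=\min_{\mathcal K}\F_D,
\]
where $J$ in the first term is evaluated on the graph. By (P3), $V_D(s,\cdot)$ is
convex in the relevant range. The first term is convex as well, and minimizers
exist by the direct method. Each defect adds to $V_\emptyset$ a bounded,
nonnegative, nondecreasing function of $t$, supported over $I_i$.

We write $\xi=\gamma'/J$, $\sigma=\varphi'(\xi)$ and
$\rho=\varphi(\xi)-\xi\varphi'(\xi)$, with an index $0$ for $\gamma_0$. If
$|\xi|\le1$, then $J\varphi(\xi)$ is the length element of the graph, $\sigma$
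and $\rho$ are the sine and cosine of its angle with $\bt$, and its curvature
$\kappa$ is given by $\sigma'=k\rho+\kappa J$. By (P2), $\gamma_0$ therefore
solves, with $D=\emptyset$, the Euler-Lagrange equation
\begin{equation}\label{eq:EL}
\sigma'=k\rho+\kappa J,\qquad|\kappa|\le1,\qquad
\kappa=\sign(\gamma-b_D)\ \text{ where }\gamma\ne b_D .
\end{equation}
For $w=\gamma_0-\gamma$, we note the identity
\begin{equation}\label{eq:w}
w'=J(\xi_0-\xi)+k\xi_0w .
\end{equation}

\begin{lemma}\label{lem:graph}
The function $\gamma_0$ is the only minimizer of $\F_\emptyset$. For small
$\delta$, every minimizer $\gamma_D$ of $\F_D$ satisfies
$0\le\gamma_0-\gamma_D\le C\delta^{1/2}$, $|\xi|\le1$, and \eqref{eq:EL}.
\end{lemma}
\begin{proof}
Let $\gamma\in\mathcal K$ and
$\epsilon=\F_\emptyset[\gamma]-\F_\emptyset[\gamma_0]$. Using \eqref{eq:EL} for
$\gamma_0$ and integrating by parts, we obtain
\[
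\epsilon=\int J\big(\varphi(\xi)-\varphi(\xi_0)-\sigma_0(\xi-\xi_0)\big)
+\big(V_\emptyset(s,\gamma)-V_\emptyset(s,\gamma_0)
-\kappa_0J_0(\gamma-\gamma_0)\big)\dd s .
\]
Both terms are nonnegative, so $\|\xi-\xi_0\|_{L^2}^2\le C\epsilon$. Assume
$\epsilon\le1$, and let $s=0$ be a gate. By \eqref{eq:w}, the oscillation of $w$
on $[-\ell_0,\ell_0]$ is at most $C\epsilon^{1/2}$. If $d=|w(0)|$ exceeds four
times this oscillation, then $\gamma$ has constant sign and $|\gamma|\ge d/2$ for
$|s|\le cd^{1/2}$. The second term equals $|\gamma|-\sign(s)\gamma$ there, so
$d^{3/2}\le C\epsilon$. In either case, $d\le C\epsilon^{1/2}$. Gronwall's
inequality for \eqref{eq:w} on each cell gives
$\|w\|_\infty\le C\epsilon^{1/2}$. This proves the first claim.

Since $\F_\emptyset\le\F_D\le\F_\emptyset+C\delta$, the minimizer $\gamma_D$ has
$\epsilon\le C\delta$. Hence, the constraint is inactive for small $\delta$, and
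the first variation gives \eqref{eq:EL}. In particular, $\xi$ is continuous, and
$|\xi'|\le C$ where $|\xi|\le1$. Together with
$\|\xi-\xi_0\|_{L^2}\le C\delta^{1/2}$ and $|\xi_0|\le\frac12$, this excludes
$|\xi|=1$. Finally, the defect terms are nondecreasing, so
\[
\F_\emptyset[\max(\gamma_D,\gamma_0)]+\F_D[\min(\gamma_D,\gamma_0)]
\le\F_\emptyset[\gamma_0]+\F_D[\gamma_D].
\]
The first claim now forces $\max(\gamma_D,\gamma_0)=\gamma_0$.
\end{proof}

We fix minimizers $\gamma_D$, with $\gamma_\emptyset=\gamma_0$. The next
proposition is the core of the construction.

\begin{proposition}[Interaction of the defects]\label{prop:inter}
For small $\delta$ and large $m\delta$,
\[
0<\Delta:=W_1+W_2-W_\emptyset-W_{12}\le\exp\big(-\exp(c(m\delta)^2)\big).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: A maximum principle.} Let $\gamma=\gamma_{12}$,
$w=\gamma_0-\gamma\ge0$, and $z=\sigma_0-\sigma$. Consider a cell without defect.
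Convexity of $V_\emptyset$ gives $\kappa_0J_0\ge\kappa J$ almost everywhere, and
$|\rho_0-\rho|\le|z|$. Thus, $z'\ge-|z|$ by \eqref{eq:EL}, and once $z$ is
nonnegative it stays so. By \eqref{eq:w}, the derivative of
$w\exp(-\int k\xi_0)$ has the sign of $z$. This function therefore attains its
maximum at an end of the cell. If $w_j$ denotes the value at the $j$th gate, then
$w\le C\max(w_{j-1},w_j)$ on the cell between the gates $j-1$ and $j$.

\emph{Step 2: A gate squares the perturbation.} Place gate $j$ at $s=0$. On
$(-\ell_0,0)$, we have $\gamma\le\gamma_0<0$. Hence, $\sigma_0=-s$ and
$\sigma=d-s$ there, for a constant $d$. Integrating \eqref{eq:w} gives
$|d|\le C\max_{[-\ell_0,0]}w$. The formula for $\sigma$ persists for $s>0$ as
long as $\gamma<0$, and then
\[
\gamma(s)=-w_j+\sqrt{1-(s-d)^2}-\sqrt{1-d^2}\le-w_j+d^2 .
\]
Since $\gamma(\ell_0)\ge H-C\delta^{1/2}>0$, the function $\gamma$ must reach
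zero. Therefore, $w_j\le d^2$. If the preceding cell has no defect, Step 1 gives
$w_j\le C_1\max(w_{j-1},w_j)^2$. For small $\delta$, all $C_1w_j$ are at most
$\frac12$, and we conclude that
\[
C_1w_j\le(C_1w_{j-1})^2 .
\]

\emph{Step 3: The upper bound.} At the gates $s_1,s_2$ immediately before the
two defects, Step 2 yields $w\le2^{-2^n}$ with $n\ge c(m\delta)^2$. Cut
$\gamma_{12}$ and $\gamma_0$ at these gates and exchange their parts. One of the
resulting functions follows $\gamma_{12}$ through defect 1 and $\gamma_0$ through
the location of defect 2. The other does the opposite. Apart from their jumps,
their energies $\F_1$ and $\F_2$ add up to $W_{12}+W_\emptyset$. Removing the
jumps by piecewise affine corrections on intervals of length $\ell_0$ costs at
most $C2^{-2^n}$. This bounds $\Delta$ from above.

\emph{Step 4: Positivity.} We claim that $\gamma_i<\gamma_0$ outside the closure
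of $I_i$, for $i=1,2$. Otherwise, the two graphs touch tangentially at a point.
If $\Gamma$ arrives there on a white arc, then $\gamma_i\le\gamma_0<b$ just
before the point, so the graph of $\gamma_i$ also arrives in white. If $\Gamma$
arrives on a black arc, the point is interior to the black set or a transversal
crossing by (P2), so the graph of $\gamma_i$ also arrives in black. In both
cases, the graphs have equal curvature and coincide just before the point.

Hence, they coincide all the way back to the end of $I_i$. Just before this end,
$\gamma_i>0=b_i$, so its graph has curvature $1$, whereas $\Gamma$ has curvature
$-1$. This gives $\gamma_i>\gamma_0$, a contradiction. Consequently,
$\max(\gamma_1,\gamma_2)\ne\gamma_0$. Lemma \ref{lem:graph} and the monotonicity
of the defect terms give
\[
W_\emptyset+W_{12}
<\F_\emptyset[\max(\gamma_1,\gamma_2)]+\F_{12}[\min(\gamma_1,\gamma_2)]
\le W_1+W_2 .\qedhere
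\]
\end{proof}

\section{A Lower Bound for the Error Estimator}\label{sec:lower}
To pass from graphs to arbitrary competitors, we use calibrations. Let $A_D$ be
the region enclosed by the graph of $\gamma=\gamma_D$, and let
$J_\gamma=J(s,\gamma(s))$. Fix a Lipschitz cutoff $0\le\psi(t)\le1$ that equals
$1$ for $|t|\le0.01$ and $0$ for $|t|\ge0.02$. With $\sigma,\rho,\kappa$
belonging to $\gamma_D$, define in the tube
\[
q_D=-\psi\sigma\,\bt+\max(g,0)\,\be,\qquad
Jg=J_\gamma\rho+\int_{\gamma}^t(\psi\sigma'-f_DJ)\dd t',
\]
where $\sigma'$ is represented everywhere by \eqref{eq:EL}. Outside the tube, set
$q_D=0$.

\begin{lemma}\label{lem:cal}
The field $q_D$ has the following properties.
\begin{enumerate}
\item[(a)] $|q_D|\le1$, and $q_D$ is the outer normal on $\partial A_D$.
Moreover, $|q_D|\le0.95$ for $|t|\ge0.1$, and $q_D=0$ for $|t|\ge2$.
\item[(b)] $\dv q_D=-f_D$ in $[g>0]$, which contains $[|t|\le\frac12]$, and
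$\dv q_D=0$ elsewhere. The Gauss-Green formula holds for $q_D$ on sets with
piecewise $C^1$ boundary.
\item[(c)] If $|q_D|=1$, then $q_D=-\sigma\bt+\rho\be$. This does not occur where
$k=0$ and $b_D$ lies strictly between $t$ and $\gamma_D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:EL},
\[
\partial_t\big(J(\rho-g)\big)
=\psi\,(f_DJ-\kappa J_\gamma)+(1-\psi)(f_DJ+k\rho).
\]
Both terms are nonnegative for $t>\gamma$ and nonpositive for $t<\gamma$. For the
second term, this follows from (P1) and (P2). For the first, it follows from the
monotonicity of the sign function if $k=0$, and from $\kappa=\sign k$ otherwise,
see (P3). Thus, $g\le\rho$, strictly so in the last situation of (c).

The modulus of the right side is at most $2.1$, and it lies in $[0.96,1.04]$ for
$|t|\ge0.02$. As $0.97\le J\le1.03$, we obtain $\rho-g\le0.6$ for
$|t|\le\frac12$, $\rho-g\ge0.05$ for $|t|\ge0.1$, and $\rho-g\ge1$ for $|t|\ge2$.
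Since $0.7\le\rho\le1$, this proves (a), (c), and the inclusion in (b). Finally,
$J\dv q_D=\partial_s(-\psi\sigma)+\partial_t(J\max(g,0))$. Each differentiated
function is Lipschitz in the respective variable, so integration by parts along
coordinate lines completes the proof.
\end{proof}

\paragraph{A neutral background.}
Let $U$ be the union of those pixels of the tile that contain a point outside
$\Sigma$ at distance greater than $0.4$ from it. These pixels are connected
through edges, and $-\dv q_\emptyset\in\{0,1\}$ on $U$. Number them in
depth-first order of a spanning tree. Choose their colors $f_U=\pm1$ successively
so that the integral of $r=f_U+\dv q_\emptyset$ over every initial part of the
list has modulus at most $\delta^2$. This is possible because the prescribed
pixel averages lie in $[-1,1]$. Subtrees are intervals of the list, so the
integral over each subtree has modulus at most $2\delta^2$. We claim that
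\begin{equation}\label{eq:dither}
\Big|\int_{A\cap U}r\dd x\Big|\le\delta^2+C\delta\,P(A;\operatorname{int}U)
\end{equation}
for every set $A$ of finite perimeter. Indeed, by Poincar\'e's inequality,
replacing $\chi_A$ by its pixel averages causes an error of at most
$C\delta P(A;\operatorname{int}U)$. The averages on two adjacent pixels differ by
at most $\delta^{-1}$ times the perimeter of $A$ in the interior of their union.
Summation by parts along the tree gives \eqref{eq:dither}.

\paragraph{The image.}
Let $f^D$ equal $f_U$ on $U$, $f_D$ on the rest of the tube, and $-1$ on the
remaining interior of $\Sigma$. We divide $\Omega$ into four tiles and define
$f=1-2u_0$ by the arrangement
\[
\begin{array}{|c|c|}\hline f^{12}&-f^{2}\\\hline f^{\emptyset}&-f^{1}\\\hline
\end{array}
\]
of translates. Then $\int_\Omega f=0$. Placing each $A_D$ in its tile, set
\[
A^-=A_\emptyset\cup A_{12},\qquad A^+=\Omega\setminus(A_1\cup A_2).
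\]
We have $A^-\subset A^+$ and $|A^+\setminus A^-|\ge0.9|\Omega|$ for large $m$.
Moreover, $P(A_D)+\int_{A_D}f^D=W_D+C_0$, where $C_0$ is the integral of $f^D$
over the interior of $\Sigma$ and does not depend on $D$. Hence,
\begin{equation}\label{eq:tie}
F(A^+)-F(A^-)=\Delta .
\end{equation}

Let $q$ equal $q_\emptyset$ in the two left tiles and $-q_\emptyset$ in the two
right tiles. The \emph{core} of a tile is the part of the interior of $\Sigma$
where $q=0$. Let $K_l$ and $K_r$ be the unions of the left and of the right
cores. For a set $A$ with piecewise $C^1$ boundary and outer normal $\bn$, put
\[
\mathcal R(A)=\int_{\partial A\cap\Omega}(1-q\cdot\bn)\dd\mathcal H^1
+|K_l\setminus A|+|K_r\cap A| .
\]
The function $f+\dv q$ equals $-1$ on $K_l$, $1$ on $K_r$, and $\pm r$ on the
copies of $U$. Elsewhere it vanishes, except on the defects, whose area is
$O(\delta)$. By Lemma \ref{lem:cal}(a), the perimeter of $A$ outside the four
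sets $[|t|<0.1]$ is at most $20\mathcal R(A)$. The Gauss-Green formula and
\eqref{eq:dither} therefore give
\[
\big|F(A)+|K_l|-\mathcal R(A)\big|\le C\delta(1+\mathcal R(A)).
\]
Since $\mathcal R$ vanishes for the union of the copies of $A_\emptyset$ in the
two left tiles, we obtain for small $\delta$ that
\begin{equation}\label{eq:local}
F(A)\le\min F+\delta\quad\Longrightarrow\quad\mathcal R(A)\le C\delta .
\end{equation}

\begin{proposition}\label{prop:unique}
For small $\delta$ and large $m\delta$, the set $A^-$ is the only minimizer of
$F$.
\end{proposition}
\begin{proof}
Let $A$ be a minimizer. A boundary point outside the four thin tubes $[|t|<0.2]$
would, by Lemma \ref{lem:structure}(a), give boundary length at least $0.1$
outside the sets $[|t|<0.1]$. This contradicts \eqref{eq:local}. Thus, $\chi_A$
is constant on the common exterior of the thin tubes and on each of their inner
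regions. The inner values are fixed by \eqref{eq:local}. Hence, $A$ agrees with
$A^-$ or with $A^+$ outside the thin tubes.

Let $\hat q=\pm q_D$ in each tile, with the sign and index of that tile. Then
$\dv\hat q=-f$ in the thin tubes, and $\hat q$ is the outer normal on
$\partial A^\pm\cap\Omega$. Consequently, for the appropriate sign,
\[
F(A)-F(A^\pm)=\int_{\partial A\cap\Omega}(1-\hat q\cdot\bn)\dd\mathcal H^1\ge0 .
\]
As $\Delta>0$, the sign is $-$, and $\bn=\hat q$ almost everywhere on
$\partial A\cap\Omega$.

By Lemma \ref{lem:cal}(c) and continuity, $\bn=\pm(-\sigma\bt+\rho\be)$ on this
boundary. Its components are therefore graphs, all with the same orientation in a
given tube. So there is none in the right tiles, and exactly one, say $\gamma$,
in each left tile. Both $\gamma$ and $\gamma_D$ solve the linear equation
$\gamma'=(1+k\gamma)\sigma/\rho$. Their difference thus vanishes everywhere or
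nowhere. Near a gate, $k=b_D=0$ and $\gamma_D$ changes sign. If the difference
vanished nowhere, $\gamma$ and $\gamma_D$ would have opposite signs on an
interval there, contradicting Lemma \ref{lem:cal}(c). Hence, $A=A^-$.
\end{proof}

We can now state the first main result, in the scaling of the unit square.

\begin{theorem}[Lower bound]\label{thm:lower}
There are integers $L,m_0$ and a constant $c>0$ with the following property. For
every even $m\ge m_0$, there is an $m\times m$ pixel image $u_0$ with values in
$\{0,1\}$ such that, for $c_1=1$, $c_2=0$, $\nu=L/m$ and
$\varepsilon_m=\exp(-\exp(cm^2))$:
\begin{enumerate}
\item[(i)] $E$ has a unique minimizer $\chi$. Some characteristic function at
$L^1$-distance at least $\frac9{10}$ from $\chi$ has energy at most
$E[\chi]+\varepsilon_m$. Every minimizer for the image $u_0+\varepsilon_m$ has
$L^1$-distance at least $\frac45$ from $\chi$.
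\item[(ii)] Every admissible pair $(v,q)$ with $\err_\chi\le\frac12$ satisfies
$\err_u\le\varepsilon_m$.
\item[(iii)] If, in addition, $v$ is piecewise affine on a partition of $\Omega$
into $N$ triangles, then $N\ge\exp(\exp(cm^2))$. Neither continuity of $v$ nor
any regularity of the partition is required.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the magnified variables and a fixed, sufficiently small $\delta$. By
Proposition \ref{prop:inter}, fixed powers of $\Delta$ and of $m$ can be absorbed
by decreasing $c$.

The first two claims of (i) follow from Proposition \ref{prop:unique} and
\eqref{eq:tie}. The functional $F_{1/2-\tau}(A)=F(A)-2\tau|A|$ is the energy for
the image $u_0+\tau$. If $A$ minimizes it, comparison with $A^+$ gives
$|A|\ge|A^+|-\Delta/(2\tau)$. For $\tau\ge5\Delta$, this implies
$|A|-|A^-|\ge0.8|\Omega|$ and completes (i).

For (ii), take $\tau=5\Delta$. Since $[u>\frac12]=A^-$, the set
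$[\frac12-\tau<u\le\frac12]$ has area at least $0.8|\Omega|$. By assumption,
there is an $\eta$ with
\[
\big|[\,|v-\tfrac12|\le\eta\,]\big|+\eta^{-2}\err_u^2\le0.6|\Omega| .
\]
If $\eta>10\tau$, every point of that set satisfies $|v-\frac12|\le\eta$ or
$|u-v|>0.9\eta$. Chebyshev's inequality then gives the contradiction
$0.8\le0.6/0.81$. Thus, $\eta\le10\tau$ and
$\err_u\le\bar e:=50\Delta|\Omega|^{1/2}$.

For (iii), formula \eqref{eq:coarea} shows that
$\int_0^1(F_\lambda([v>\lambda])-\min F_\lambda)\dd\lambda\le\bar e^2$. Hence,
for some $\lambda$ with $|\lambda-\frac12|\le\bar e$, the set $G=[v>\lambda]$
satisfies
\begin{equation}\label{eq:G}
F(G)-\min F\le\bar e\,(1+4|\Omega|).
\end{equation}
In particular, \eqref{eq:local} applies to $G$. This set is a union of at most
$N$ convex polygons with at most four vertices each. By Euler's formula, its
boundary consists of at most $12N$ segments, each with $G$ on one side.

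We next find a segment that is not parallel to the axes. Take a horizontal
rectangle of height $1$ whose two end squares lie in the cores of the two lower
tiles, and which meets the tubes only in two straight vertical portions. Such a
rectangle exists halfway between two lattice rows of $\Pi$. On straight portions,
$\sigma_0$ is piecewise affine with slopes $\pm1$. So, for a constant $c_0>0$,
the set $Y$ of heights at which $|\sigma_0|,\rho_0\ge2c_0$ in both portions has
measure at least $\frac12$.

Call a unit vector \emph{oblique} if both its coordinates have modulus at least
$c_0$. At points of the rectangle with height in $Y$, a normal that is not
oblique satisfies
\[
1-q\cdot\bn\ge1-|\sigma_0||\bn\cdot\bt|-\rho_0|\bn\cdot\be|\ge c_0^2/2
\]
in the tubes, while $q=0$ outside them. By \eqref{eq:local}, the corresponding
part of $\partial G$ has length at most $C\delta$. By the core terms in
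$\mathcal R$, the boundary $\partial G$ meets the rectangle at all heights
outside a set of measure $C\delta$. For small $\delta$, the oblique segments
therefore have total length at least $\frac14$.

One of them contains a segment of length $\ell=c(\delta)/N$ in a single closed
pixel. Replace this segment by an arc of radius $1$, bulging out of $G$ if the
pixel is white and into $G$ if it is black. Since the segment is short and
oblique, the arc stays in its bounding box and hence in the pixel. The length
grows by $\ell^3/24+O(\ell^5)$, and the bulk term drops by
$\ell^3/12+O(\ell^5)$. Lemma \ref{lem:trunc} gives
$F(G)-\min F\ge\ell^3/48$. Together with \eqref{eq:G}, this proves (iii).
\end{proof}

\section{A Matching Upper Bound}\label{sec:upper}
We now fix any $L$, rational intensities $c_1\ne c_2$ in $[0,1]$, and a finite
set $\mathcal G\subset\mathbb Q\cap[0,1]$ of gray values. Constants may depend on
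these data. We use three published results, in which $h$ denotes the absolute
logarithmic Weil height.
\begin{enumerate}
\item[(T1)] \cite[Theorem 1]{JPT} Let a set in $\mathbb R^n$, $n\ge2$, be defined
by $l$ polynomial equations and weak inequalities, and let $G$ be a polynomial.
Suppose that all these polynomials have degree at most $4$ and integer
coefficients bounded by $B\ge2n+2l$. The minimum of $G$ on a compact connected
component is zero or has modulus at least $(2^{4-n/2}4^nB)^{-n8^n}$.
\item[(T2)] \cite[Chapter 12]{BPR} Let a real algebraic set in a ball of radius
$B\ge2$ in $\mathbb R^n$ be defined by one polynomial of degree at most $4$ with
integer coefficients bounded by $B$. Every connected component contains a point
with coordinates $g_j(t)/g_0(t)$, where $t$ is a root of a nonzero polynomial
$g$, and $g,g_0,\dots,g_n\in\Z[t]$ have degree at most $e^{Cn}$ and coefficients
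of at most $e^{Cn}\log B$ bits.
\item[(T3)] \cite[Theorem 1 and Lemma 5]{NW} Let $\alpha,\beta$ be algebraic with
$(\alpha,\beta)\ne(1,0)$. If $[\mathbb Q(\alpha,\beta):\mathbb Q]$, $h(\alpha)$,
$h(\beta)$ and $|\beta|$ are at most $B\ge2$, then
$|e^\beta-\alpha|\ge\exp(-B^C)$.
\end{enumerate}

\paragraph{Configurations.}
Let $A$ minimize $F_\lambda$, where $\lambda$ is so close to $\frac12$ that
$f_\lambda$ has the sign of $f$ wherever $f\ne0$. Orient the boundary of $A$ in
the plane with $A$ to its left. Cut it as in Lemma \ref{lem:structure}(b), and
cut its part on $\partial\Omega$ at the pixel corners. Assign to each of the at
most $Cm^2$ pieces a closed pixel containing it. A piece in $\Omega$ is called
\emph{curved} if it enters the interior of its pixel and $\kappa:=-f\ne0$ there.
The other pieces in $\Omega$ are called \emph{straight}.

A \emph{configuration} $z$ consists of positions $X\in\mathbb C$ of the vertices,
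unit tangents $T\in\mathbb C$ at the vertices of pieces in $\Omega$, and a length
$\ell\in[0,\delta]$ for each straight piece. We write $X,T$ and $X',T'$ for the
data at the start and end of a piece. Let $\mathcal Y$ be the compact set of
configurations subject to these constraints:
\begin{itemize}
\item The vertices of each piece lie in its pixel, and its tangents lie in its
quadrant.
\item Vertex coordinates that lie in $\delta\Z$ for $A$, and tangents that are
axis-parallel for $A$, keep their values.
\item $\kappa\operatorname{Im}(T'\bar T)\ge0$ for curved pieces.
\end{itemize}
Let $\mathcal Z\subset\mathcal Y$ be defined by the further equations
\begin{equation}\label{eq:config}
T'-T=i\kappa(X'-X)\quad\text{(curved)},\qquad
T'=T,\ \ X'-X=\ell T\quad\text{(straight)}.
\end{equation}
These sets involve $O(m^2)$ real variables and conditions. After clearing
denominators, the conditions have degree at most $2$ and integer coefficients of
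size $m^{O(1)}$.

Each $z\in\mathcal Z$ describes closed curves made of arcs of curvature $\kappa$
and segments, possibly of length zero. Each piece is monotone in both coordinates
and thus stays in its pixel. The curves may intersect. Let $v_z$ be their winding
number, and let $\Phi(x,y)=\int_0^xf(x',y)\dd x'$. Define $\E(z)$ as the total
length of the curved and straight pieces plus $\oint\Phi\dd y$. Green's formula
gives
\begin{equation}\label{eq:wind}
|\D v_z|(\Omega)+\int_\Omega fv_z\dd x\le\E(z).
\end{equation}
If $\lambda=\frac12$, the configuration of $A$ lies in $\mathcal Z$ and has
$\E(z)=\min F$.

\begin{lemma}[Separation of critical values]\label{lem:sep}
Two values of $\E$, on any two such sets $\mathcal Z$, are equal or differ by at
least $\exp(-\exp(Cm^2))$.
\end{lemma}
\begin{proof}
We first show that $\E$ is constant on each connected component of $\mathcal Z$.
Two points of a component are joined by a continuous semialgebraic path, which is
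$C^1$ except at finitely many points. On each pixel, $\Phi$ is an affine function
of $x$ with slope $f$. Along the path, the contribution of a curved or straight
piece has the derivative
\[
\big[T\cdot\dot X+\Phi\,\dot y\big]_{\text{start}}^{\text{end}}
+\int(\kappa+f)\,\bn\cdot\dot X\dd\mathcal H^1,
\]
with $\kappa=0$ for straight pieces. The integral vanishes, because either
$\kappa+f=0$ or the piece remains on a fixed grid line. Pieces on
$\partial\Omega$ contribute only the terms $\Phi\dot y$.

The terms $T\cdot\dot X$ cancel at inner vertices and vanish at the orthogonal
ends on $\partial\Omega$. The terms $\Phi\dot y$ vanish if the $y$-coordinate is
fixed. Otherwise, the two adjacent pieces belong to the same pixel, or to
neighbors in one row with the vertex fixed on their common side. In both cases,
the terms cancel. This proves the claim.

Next, write $T'=e^{i\vartheta}T$ with $|\vartheta|\le\pi/2$ for a curved piece.
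Its length is $\vartheta/\kappa$, and the signed area between arc and chord is
$(\vartheta-\sin\vartheta)/(2\kappa^2)$. As
$\sin\vartheta=\operatorname{Im}(T'\bar T)$, we obtain
\[
\E(z)=R(z)+\sum_{\text{curved}}\frac{\vartheta}{2\kappa},
\]
where $R$ is a quadratic polynomial whose coefficients have a fixed denominator
and size $m^{O(1)}$. Let $n_0$ be a fixed positive integer such that
$n_0/(2\kappa)\in\Z$ for all possible $\kappa\ne0$. Then
\[
e^{in_0\E(z)}=e^{in_0R(z)}\prod_{\text{curved}}(T'\bar T)^{n_0/(2\kappa)} .
\]

Turn the inequalities defining $\mathcal Z$ into equations with squared slack
variables, and apply (T2) to the sum of the squares of all equations. Since $\E$
is constant on components, every value of $\E$ is attained at a point whose
coordinates have height at most $\exp(Cm^2)$ and generate a field of degree at
most $\exp(Cm^2)$. For two values $\E_1,\E_2$, we thus have
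$e^{in_0(\E_1-\E_2)}=e^\beta/\alpha$, where $|\alpha|=1$ and $\alpha,\beta$ obey
the bounds in (T3) with $B=\exp(Cm^2)$. If $(\alpha,\beta)=(1,0)$, then
$\E_1-\E_2\in2\pi\Z/n_0$. Otherwise, (T3) applies to
$n_0|\E_1-\E_2|\ge|e^\beta-\alpha|$.
\end{proof}

\begin{proposition}[Stability of the threshold]\label{prop:stab}
Let $0<\epsilon\le\frac12$ and $|\lambda-\frac12|\le\epsilon^{\exp(Cm^2)}$. Every
minimizer $A$ of $F_\lambda$ differs from some minimizer of $F$ by a set of area
at most $\epsilon$.
\end{proposition}
\begin{proof}
Put $\eta=|\lambda-\frac12|$, and let $\epsilon_1$ be the largest power of $2$
below $\epsilon\exp(-\exp(C_1m^2))$, with $C_1$ large compared with the constant
in Lemma \ref{lem:sep}. The configuration $z$ of $A$ lies in $\mathcal Y$ and
satisfies \eqref{eq:config} up to errors $O(\eta)$. Let $G$ be the sum of the
squared residuals, with denominators cleared. Then $G(z)\le Cm^2\eta^2$.

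Intersect $\mathcal Y$ with a closed cube of the grid of spacing $\epsilon_1$
that contains $z$. By (T1), the minimum of $G$ on the component containing $z$ is
zero or at least $\epsilon_1^{\exp(C_2m^2)}$. If the constant in the hypothesis
is large enough, $G(z)$ is below this bound and $\eta\le\epsilon_1$. Hence, there
is $z'\in\mathcal Z$ with $|z'-z|_\infty\le\epsilon_1$.

Parametrized with constant speed, corresponding pieces of $z'$ and of
$\partial A$ are $C\epsilon_1$-close in $C^1$. Moreover,
$F(A)-\min F\le Cm^2\eta$. It follows that
\[
|\E(z')-\min F|+\|v_{z'}-\chi_A\|_{L^1}\le Cm^3\epsilon_1 .
\]
Since $\min F$ is itself a value of $\E$, Lemma \ref{lem:sep} gives
$\E(z')=\min F$. By \eqref{eq:wind} and Lemma \ref{lem:trunc}, the set
$[v_{z'}\ge1]$ minimizes $F$. It differs from $A$ by area at most
$Cm^3\epsilon_1\le\epsilon$.
\end{proof}

This yields the second main result, again stated on the unit square.

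\begin{theorem}[Upper bound]\label{thm:upper}
Fix $L\in\mathbb N$, distinct $c_1,c_2\in\mathbb Q\cap[0,1]$, and a finite set
$\mathcal G\subset\mathbb Q\cap[0,1]$. There is a constant $C$ such that the
following holds for $m\ge L$, $\nu=L/m$, $0<\epsilon\le\frac12$, and every
$m\times m$ pixel image with values in $\mathcal G$ for which $E$ has a unique
minimizer.
\begin{enumerate}
\item[(i)] Every admissible pair with $\err_u\le\epsilon^{\exp(Cm^2)}$ satisfies
$\err_\chi\le\epsilon$.
\item[(ii)] On a uniform mesh with at most $\epsilon^{-\exp(Cm^2)}$ triangles,
there is an admissible pair of continuous, piecewise affine functions with
$\err_\chi\le\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Powers of $m$ can be absorbed into $C$, so we may use the magnified variables.
Let $\eta=(\epsilon/4)^{\exp(Cm^2)}$ with the constant of Proposition
\ref{prop:stab}. Applying this proposition to $[u>\frac12\pm\eta]$ and using
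uniqueness, we get $|[\,|u-\frac12|<\eta\,]|\le\epsilon/2$. The choice $\eta/2$
in the definition of $\err_\chi$ and Chebyshev's inequality give
\[
\err_\chi\le\epsilon/2+8\eta^{-2}\err_u^2 ,
\]
which proves (i).

For (ii), extend $u$ and $p$ by reflection, with the normal component of $p$ odd.
Mollify both with a radial kernel at scale $r\le1$. Let $v_h,q_h$ be the nodal
interpolants on a uniform mesh of size comparable to $r^3$. This pair is
admissible. The functions $u$ and $\dv p=2u(\theta_1+\theta_2)-2\theta_2$ are
bounded and have total variation at most $Cm^2$. The second derivatives of the
mollified functions are bounded by $Cr^{-2}$. Thus, $v_h$ and $\dv q_h$ are
bounded, and
\[
\|v_h-u\|_{L^1}+\|\dv(q_h-p)\|_{L^1}\le Cm^2r,\qquad
|\D v_h|(\Omega)\le|\D u|(\Omega)+Cm^2r .
\]
Since $\ERel[u]+\DRel[p]=0$, we obtain $\err_u^2\le Cm^2r$. Choosing $r$
according to (i) and enlarging $C$ completes the proof.
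\end{proof}

\section{Conclusions}
Take $L$ and the intensities from Theorem \ref{thm:lower} and a fixed tolerance
$\epsilon\le\frac12$. Among black and white $m\times m$ pixel images with a unique
minimizer, the worst-case number $N$ of piecewise affine elements needed for
$\err_\chi\le\epsilon$ satisfies
\[
c\,m^2\le\log\log N\le C\,m^2
\]
for all large even $m$. On this scale, mesh adaptation gains nothing over uniform
refinement. Higher order elements are not covered by Theorem
\ref{thm:lower}(iii), but by (ii) they still have to reach a doubly exponentially
small gap. By (i), any other error bound that remains valid when the image is
brightened by $\varepsilon_m$ is at least $\frac25$ on these images.

These are worst-case statements, and they say nothing about typical images. The
constant $L$ in the example is large and has not been optimized. We have treated
pixels as constant squares, whereas the computations in \cite{BER} interpolate
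nodal values. The upper bound guarantees that a good discrete pair exists, not
that a particular scheme returns it. Whether the double exponential persists for
continuous, piecewise affine images is left open.

\end{document}
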